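\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\title{Sample Complexity of Identifying Separated Clusters\\ on a Tapped Delay Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-sparse identification algorithms rest on the premise that clustered taps are much easier to find than scattered ones. This is known for independent regressors. We determine how far it holds on a tapped delay line. The unknown system has length $L$ and consists of $C$ clusters of at most $P$ taps, separated by at least $2P$ zeros, with $K=CP\le L/3$. The signal-to-noise ratio is $\gamma\ge1$. We prove that the number of consecutive output samples needed to identify each such system to a fixed relative mean square deviation is of order
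\[
K+\frac{K\log(L/K)}{\lambda\min\{\lambda,P\}},
\]
where $\lambda=\log(eP\gamma)$ in white Gaussian noise and $\lambda=\log(e\gamma)$ in noise of arbitrary spectrum. The lower bound holds for every input of unit power and every estimator. The upper bound is attained in polynomial time with a designed random input. At a fixed signal-to-noise ratio, clustering therefore divides the worst-case cost of locating the taps by about $\log^2P$ in white noise, and only by a constant in arbitrary noise. The independence assumption predicts a factor $P$. That prediction is shown to be attainable when the clusters are spectrally flat.
\end{abstract}

\section{Introduction}

The echo path of a satellite link consists of a few short active regions separated by long stretches of zeros. Jiang and Gu \cite{JG} proposed block-sparse LMS (BS-LMS) for such multi-clustering systems. They argued that it converges faster than $l_0$-LMS \cite{GJM}, which uses sparsity alone. Behind this comparison lies a question that does not depend on the algorithm. How many samples does it take to identify a clustered system, and how many does the clustering save?

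Let the system have length $L$ and let its $K=CP$ active taps form $C$ clusters of length $P$. If successive regressors are independent Gaussian vectors, the answer is classical \cite{EM,BCDH}. Scattered taps require of order $K\log(L/K)$ samples for stable recovery, while clustered taps require $K+C\log(L/K)$. The logarithmic cost of location is paid once per cluster instead of once per tap.

The regressors of an adaptive filter are not independent, since they are shifts of one input signal. Analyses such as \cite{JG} set this aside through the independence assumption. We show that for clustered systems the assumption can be wrong by an unbounded factor, whatever the input, and we find the correct order.

Suppose that the clusters are separated by at least $2P$ zeros, that $L\ge3K$, and that the signal-to-noise ratio (SNR) is $\gamma\ge1$. Optimize over the input and the estimator, and take the worst system, fixed before the input is drawn. Then the number of consecutive output samples needed for a fixed relative accuracy is
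\begin{equation}\label{eq:main}
n^\star\asymp K+\frac{K\log(L/K)}{\lambda\min\{\lambda,P\}},
\qquad
\lambda=\begin{cases}\log(eP\gamma),&\text{white Gaussian noise},\\ \log(e\gamma),&\text{arbitrary noise}.\end{cases}
\end{equation}
The implied constants depend only on the accuracy. Table \ref{tab:orders} specializes this result to a fixed SNR.

\begin{table}[h]
\centering
\caption{Order of the number of samples at a fixed, sufficiently high SNR. The first row is known. The other two follow from Corollary \ref{cor:main}.}\label{tab:orders}
\begin{tabular}{lcc}
\toprule
 & Scattered taps & Separated clusters\\
\midrule
Independent regressors & $K\log(L/K)$ & $K+K\log(L/K)/P$\\
Delay line, white noise & $K\log(L/K)$ & $K+K\log(L/K)/\log^2(eP)$\\
Delay line, arbitrary noise & $K\log(L/K)$ & $K\log(L/K)$\\
\bottomrule
\end{tabular}
\end{table}

The squared logarithm has a simple source. The positions of the clusters are a message, and the shape of the clusters is a filter through which that message must pass. If each cluster is a smoothly tapered tone, then $P$ output samples contain only about $\min\{\lambda,P\}$ dimensions above the noise, each worth about $\lambda$ nats. This gives the lower bound. Conversely, a cluster cannot be much narrower in frequency than this, because it is limited in time. Its spectral leakage carries enough information to locate it, and we construct an input and a test that collect this information without knowing the shape.

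Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} states the assumptions. The algorithm is described in Section \ref{sec:alg} and analyzed in Section \ref{sec:upper}. Section \ref{sec:lower} gives the lower bound and its consequences, and Section \ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Block-Sparse Adaptive Filters}

Group penalties were added to LMS in \cite{CGH,JG}, and explicit searches for several active regions appear in \cite{SIH}. These works study particular algorithms. The Markov-Gaussian model of \cite{JG} gives the active taps independent amplitudes, so its long clusters are spectrally flat. Our results show that this is the favorable case on a delay line.

\subsection{Block-Sparse Signal Recovery}

For unstructured measurement matrices, the order $K+C\log(L/K)$ is sufficient \cite{EM,BCDH}, and corresponding lower bounds appear in \cite{ADR,BHT}. A lower bound valid for all matrices cannot exceed this order, so it cannot detect the effect studied here. For scattered taps and general matrices, Price and Woodruff \cite{PW13} studied the saving of a logarithm of the SNR.

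\subsection{Toeplitz and Other Structured Measurements}

Random convolutions recover $K$-sparse vectors from $O(K\log^2K\log^2L)$ samples \cite{KMR}, improving on \cite{HBRN}. A logarithm can be saved when the sampling times are random \cite{HPX}, and deterministic inputs are considered in \cite{Sal}. These guarantees hold for all sparse vectors simultaneously, which is stronger than our criterion, and they make no use of clusters.

The closest precedent for our mechanism is the observation that the concentration of a random convolution depends on the spectrum of the signal \cite{SVW}. Related dependence on the basis occurs for block diagonal matrices \cite{EYRW}, including the group-sparse case \cite{KBM}, and for sampling in blocks \cite{BBW}. We know of no earlier result that separates every Toeplitz matrix from unstructured matrices on clustered systems, or that identifies the order \eqref{eq:main}.

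\subsection{Techniques Used in This Paper}

Comparing Fano's inequality with the capacity of a Gaussian channel is standard in sparse recovery \cite{PW11}. So is the circulant treatment of channels with memory \cite{HM}. Isolating components by hashing and then identifying them by a code follows the sketching literature \cite{GLPS}. Lemma \ref{lem:leak} is a discrete inequality of Remez type \cite{Erd}, and its auxiliary polynomial is of the kind used in super-resolution \cite{LL}.

\section{Problem Formulation}\label{sec:model}

\subsection{Assumptions}

The unknown response is ${\bf s}=[s_0,\dots,s_{L-1}]\tp$, extended by zeros to all integers. We observe
\[
d_t=\sum_k s_kx_{t-k}+v_t,\qquad t=0,\dots,n-1 .
\]
Thus $n$ counts output samples, and the delay line is already full when observation begins. The mean square deviation (MSD) of an estimate is $\E\|\hat{\bf s}-{\bf s}\|^2$. We make four assumptions.

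\begin{enumerate}
\item The input ${\bf x}=(x_{1-L},\dots,x_{n-1})$ is real, may be random, and has unit power: $\E\|{\bf x}\|^2\le L+n$. The estimator knows the input and all random numbers used to generate it.
\item The system is fixed before the input is drawn, and the noise is independent of those random numbers.
\item The noise level is $\sigma_v^2=1/\gamma\le1$. \emph{White noise} means independent $\mathcal N(0,\sigma_v^2)$ samples. \emph{Arbitrary noise} means that a guarantee must hold for every noise law with $\E v_t^2\le\sigma_v^2$ for all $t$.
\item The parameters $L,C,P,\gamma$ are known, and $K=CP\le L/3$.
\end{enumerate}

Logarithms are natural, and $\lambda\ge1$ is defined in \eqref{eq:main}. Intervals of indices consist of integers. We write $\hat p(\xi)=\sum_kp_ke^{-{\rm i}k\xi}$ for the spectrum of a sequence ${\bf p}$, and $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values. The letter $c$ denotes a positive absolute constant that may change between occurrences.

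\subsection{Classes of Systems}

We use three nested classes $\cF\subset\cS\subset\cB$.
\begin{itemize}
\item $\cB$ (\emph{block-sparse}): $\|{\bf s}\|\le1$, and the support is covered by at most $C$ intervals of $P$ taps. Their positions are arbitrary and unknown.
\item $\cS$ (\emph{separated}): in addition, at least $2P$ taps lie between any two of the intervals. The restrictions of ${\bf s}$ to the intervals are its \emph{clusters}.
\item $\cF$ (\emph{flat}): in addition, each cluster ${\bf p}$ satisfies $\frac1{2\pi}\int_{-\pi}^{\pi}|\hat p|^4\le4\|{\bf p}\|^4$.
\end{itemize}
For $P=1$, the class $\cB$ consists of all $K$-sparse systems in the unit ball. To each class we attach the number
\begin{equation}\label{eq:Lambda}
\Lambda(\cB)=\lambda,\qquad \Lambda(\cS)=\lambda\min\{\lambda,P\},\qquad \Lambda(\cF)=P\log(e\gamma).
\end{equation}
For $\eta\in(0,1/4]$, let $n^\star$ be the least $n$ for which some input and estimator have MSD at most $\eta$ on every system of the class.

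\section{Pilot-and-Burst Identification}\label{sec:alg}

The input is a sparse train of short pulses. The echo of a single impulse shows the shape of a cluster, but not which impulse produced it. The algorithm tests a proposed position by using this shape to predict the echo of a random burst. A third family of pulses estimates the amplitudes.

\subsection{Algorithm Description}

Let $A\ge6$ be an integer and let $B\ge1$. Both will depend only on $\eta$. With the absolute constant $c_0$ of Lemma \ref{lem:vote}, set
\[
b=\max\{8,c_0\Lambda\},\quad R=\Big\lceil\frac{16\log(L/K)}{b}\Big\rceil,\quad W=ARK,\quad n=3W,
\]
\[
F=2P,\qquad \alpha^2=\frac{W}{3R},\qquad \beta^2=\frac{\alpha^2}{F},\qquad \nu^2=\frac{\sigma_v^2}{\beta^2}=\frac{6}{\gamma AC}.
\]

\paragraph{Input.} Cut the taps into \emph{segments} $[jW,(j+1)W)$, $0\le j<\lceil L/W\rceil$. Each segment has $R$ \emph{repetitions}, and each repetition has three pulses. The \emph{pilot} and the \emph{probe} are single impulses of height $\alpha\epsilon_\pi$, where $\epsilon_\pi$ is a uniform random sign. The \emph{burst} is $\beta{\bf g}$ with ${\bf g}\sim\mathcal N({\bf 0},{\bf I}_F)$. A pulse $\pi$ of segment $j$ starts at a time $t_\pi$ that is uniform on $3P-jW+[0,W)$. All these choices are independent, and the input is the sum of the pulses. Its expected energy is $\lceil L/W\rceil W\le L+n$.

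\paragraph{Readings.} Cut the taps also into \emph{groups} $[iP,(i+1)P)$, and write ${\bf s}_{[i]}$ for the restriction to group $i$. Put
\[
I_i=[(i-1)P,(i+4)P),\qquad E_i=[(i-3)P,(i+4)P),\qquad {\bf T}_i({\bf s})=(s_{u-l})_{u\in I_i,\ 0\le l<F}.
\]
This $5P\times2P$ matrix involves only taps in $E_i$, and each of its columns contains all of ${\bf s}_{[i]}$. Take a repetition of the segment containing group $i$, with pilot $\pi$ and burst $\pi'$. Its two \emph{readings} are
\begin{equation}\label{eq:read}
\tilde s_k=\epsilon_\pi d_{k+t_\pi}/\alpha\quad(k\in E_i),\qquad y_u=d_{u+t_{\pi'}}/\beta\quad(u\in I_i).
\end{equation}
All these times lie in $[0,2W+6P)\subset[0,n)$. Let $\tilde{\bf T}={\bf T}_i(\tilde{\bf s})$.

\paragraph{Votes.} For $1\le m\le F$, define a projection $\mathbf\Pi_m$ and a level $\theta_m$.
\begin{itemize}
\item In white noise, $\mathbf\Pi_m$ projects onto the first $m$ left singular vectors of $\tilde{\bf T}$, and $\theta_m=B\nu^2\sqrt{F/m}$.
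\item In arbitrary noise, $\mathbf\Pi_m={\bf I}$ and $\theta_m=B\nu^2F/m$.
\end{itemize}
Choose the $m$ that maximizes
\begin{equation}\label{eq:weight}
w_m=\tfrac12\log\det\big({\bf I}+\theta_m^{-1}\tilde{\bf T}\tp\mathbf\Pi_m\tilde{\bf T}\big)-\tfrac m2,
\end{equation}
and call the maximum $w$. With this $m$, the repetition \emph{votes} for group $i$ if
\begin{equation}\label{eq:vote}
w\ge b\qquad\text{and}\qquad\|\mathbf\Pi_m({\bf y}-\tilde{\bf T}{\bf g})\|^2\le m\theta_m .
\end{equation}

\paragraph{Amplitudes.} Averaging over the probes $\pi$ of the segment that contains tap $k$ gives
\begin{equation}\label{eq:probe}
\bar s_k=\frac1{R\alpha}\sum_\pi\epsilon_\pi d_{k+t_\pi}.
\end{equation}
Table \ref{tab:alg} summarizes the procedure. Its cost is dominated by $R\lceil L/P\rceil$ singular value decompositions of $5P\times2P$ matrices, where $R=O(\log(L/K))$.

\begin{table}[h]
\centering
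\caption{Pilot-and-burst identification.}\label{tab:alg}
\begin{tabular}{l}
\toprule
{\bf Input:} the pulses and $d_0,\dots,d_{n-1}$. \qquad {\bf Output:} $\hat{\bf s}$.\\
\midrule
Compute $\bar{\bf s}$ by \eqref{eq:probe}.\\
{\bf for} each group $i$\\
\quad {\bf for} each of the $R$ repetitions of its segment\\
\qquad form the readings \eqref{eq:read} and apply the test \eqref{eq:vote};\\
\quad {\bf if} there are at least $R/2$ votes, accept the group and set $\hat{\bf s}_{[i]}=\bar{\bf s}_{[i]}$;\\
\quad {\bf else} set $\hat{\bf s}_{[i]}={\bf 0}$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relationship with BS-LMS}

Like BS-LMS, the algorithm uses a fixed partition that need not align with the clusters. BS-LMS judges a group by its energy. The statistic \eqref{eq:weight} instead adds logarithms of singular values. A weak spectral side lobe can then count almost as much as the main lobe, provided it is well above the noise. This is where the second factor $\lambda$ is gained.

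\section{Performance of the Proposed Algorithm}\label{sec:upper}

The first lemma limits how narrowband a cluster can be. Its constant does not depend on $P$.

\begin{lem}\label{lem:leak}
Let ${\bf p}$ have $P$ taps, and let ${\bf T}^\circ$ be the $(3P-1)\times2P$ matrix of convolution with ${\bf p}$. Then $\sigma_l({\bf T}^\circ)\ge e^{-10l}\sigma_1({\bf T}^\circ)$ for $1\le l\le P/2$.
\end{lem}
\begin{proof} See Appendix \ref{app:leak}. \end{proof}

Let $U$ be the union of the intervals that cover ${\bf s}$. For group $i$, we say that a pulse $\pi'$ \emph{reaches} the reading of a pulse $\pi$ if $t_{\pi'}+U+[0,F)$ meets $t_\pi+E_i$. A pulse that does not reach a reading has no effect on it. A repetition is \emph{clean} for group $i$ if neither of its readings is reached by a pulse other than the one being read, and the two sets $t_\pi+E_i$ of its pilot and its burst are disjoint. This depends only on the starting times.

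\begin{lem}\label{lem:vote}
There are absolute constants $c_0,G_0>0$ such that the following holds in both noise models and for each of the three classes.
\begin{enumerate}
\item[(a)] If $\tilde{\bf T}$ and ${\bf y}$ are held fixed and ${\bf g}$ is standard Gaussian, then \eqref{eq:vote} has probability at most $e^{-b}$.
\item[(b)] Let ${\bf s}$ belong to the class, and suppose that $G\triangleq\|{\bf s}_{[i]}\|^2/(B\nu^2)\ge G_0\gamma$. Given the starting times, a clean repetition votes for group $i$ with probability at least $1-25/B$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app:vote}. \end{proof}

\begin{thm}\label{thm:upper}
Let Assumptions 1--4 hold and let $\eta\in(0,1/4]$. Fix a noise model and one of the classes $\cB,\cS,\cF$, with $\Lambda$ as in \eqref{eq:Lambda}. For suitable $A$ and $B$, pilot-and-burst identification has MSD at most $\eta$ on every system of the class and uses
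\[
n\le\frac{c}{\eta^2}\left(K+\frac{K\log(L/K)}{\Lambda}\right)
\]
samples.
\end{thm}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\begin{rmk}
For flat clusters the order is $K+C\log(L/K)/\log(e\gamma)$, so location is paid for once per cluster, as with independent regressors. If a cluster has independent Gaussian taps of equal variance, the ratio of $\frac1{2\pi}\int|\hat p|^4$ to $\|{\bf p}\|^4$ tends to $2$ in probability as its length grows. Long Markov-Gaussian clusters are therefore typically flat in our sense.
\end{rmk}

\section{Limit for Every Input and Every Algorithm}\label{sec:lower}

\subsection{Lower Bound and Sample Complexity}

\begin{thm}\label{thm:lower}
Let Assumptions 1--4 hold. If an input and an estimator have MSD at most $1/4$ on every system of $\cS$, then
\[
n\ge c\left(K+\frac{K\log(L/K)}{\lambda\min\{\lambda,P\}}\right).
\]
For arbitrary noise, this remains true if the noise is stationary Gaussian and its covariance is revealed to the estimator.
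\end{thm}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower}, together with $\cS\subset\cB$, give the main result.

\begin{cor}\label{cor:main}
Under Assumptions 1--4, the following orders hold with constants that depend only on $\eta$.
\begin{enumerate}
\item[(a)] For separated clusters, $n^\star$ is given by \eqref{eq:main} in both noise models.
\item[(b)] For all $K$-sparse systems, $n^\star\asymp K+K\log(L/K)/\log(e\gamma)$ in both noise models.
\end{enumerate}
In arbitrary noise, both $\cS$ and $\cB$ have $n^\star\asymp K\log(L/K)$ for every $P$, with constants that depend only on $\eta$ and $\gamma$.
\end{cor}

\subsection{Consequence for Adaptive Filters}

The tap-weights of any adaptive filter after $n$ updates form an estimator. Theorem \ref{thm:lower} therefore applies to BS-LMS and to every competitor, in particular with white Gaussian input.

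\begin{cor}\label{cor:msd}
Fix $\rho\ge1$. Let $P=\lceil\log L\rceil$, $C\le\sqrt L$ and $n\le\rho K$, and let the noise be white with variance $\sigma_v^2$. For large $L$, every unit-power input and every estimator admit a system with at most $C$ separated clusters of $P$ taps, of unrestricted energy, on which
\[
\E\|\hat{\bf s}-{\bf s}\|^2\ge\sigma_v^2\exp\big(c\sqrt{(\log L)/\rho}\,\big).
\]
\end{cor}
\begin{proof}
Take $\lambda=c'\sqrt{(\log L)/\rho}$ and $\gamma=e^{\lambda-1}/P$. For large $L$ we have $\gamma\ge4e^{\lambda/2}$ and $\log(L/K)\ge\frac13\log L$. If the absolute constant $c'$ is small, then $n$ violates Theorem \ref{thm:lower} at SNR $\gamma$. After rescaling, some system of energy at most $\gamma\sigma_v^2$ has MSD above $\gamma\sigma_v^2/4$.
\end{proof}

With independent Gaussian regressors, the same parameters and a large constant $\rho$ allow a squared error $O(\sigma_v^2)$ with high probability \cite{EM,BCDH}. The discrepancy exceeds every power of $\log L$.

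\section{Conclusion}\label{sec:conclusion}

For separated clusters and a fixed relative accuracy, we have found the sample complexity of identification on a tapped delay line up to constants. It is governed by the information that the narrowest time-limited cluster lets through, which is of order $\lambda\min\{\lambda,P\}$ nats per $P$ samples. Clustering alone does not give the saving that the independence assumption predicts, but clustering with spectral flatness does.

Two questions are not settled here. For the class $\cB$, whose intervals may merge into longer runs, our bounds differ by a factor of order at most $\min\{\lambda,P\}$. Also, the lower bound covers white Gaussian input, but the matching upper bound is proved only for the designed input.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:leak}}\label{app:leak}

Let $p(z)=\sum_{k<P}p_kz^k$, and order the $2P$-th roots of unity so that $|p(\zeta_1)|\ge|p(\zeta_2)|\ge\cdots$. Adding rows of ${\bf T}^\circ$ whose indices agree modulo $2P$ is a map of norm at most $\sqrt2$. It produces a circulant matrix with singular values $|p(\zeta_l)|$. Hence
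\begin{equation}\label{eq:fold}
\sigma_l({\bf T}^\circ)\ge|p(\zeta_l)|/\sqrt2 .
\end{equation}
The function $e^{-{\rm i}(P-1)\xi/2}p(e^{{\rm i}\xi})$ has exponential type less than $P/2$, and every angle is within $\pi/(2P)$ of a root. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\sigma_1({\bf T}^\circ)\le\max_{|z|=1}|p(z)|\le|p(\zeta_1)|/(1-\pi/4).
\end{equation}

The case $l=1$ is trivial, so let $2\le l\le P/2$. We compare $|p(\zeta_1)|$ with $|p(\zeta_l)|$. After rotating $z$, we may assume that $\zeta_1=1$. For $2\le j<l$, write $\zeta_j=e^{{\rm i}\pi k_j/P}$ with distinct integers $k_j$ satisfying $1\le|k_j|\le P$. Put
\[
h=\lceil P/4\rceil,\qquad D_j=\min\{\lfloor P/(2l)\rfloor,\lfloor P/|k_j|\rfloor\},
\]
\[
q(z)=\Big(\frac1h\sum_{k=0}^{h-1}z^k\Big)^2\ \prod_{j=2}^{l-1}\frac{z^{D_j}-\zeta_j^{D_j}}{1-\zeta_j^{D_j}} .
\]
The angle $\pi|k_j|D_j/P$ lies between $\pi\min\{|k_j|/(4l),1/2\}$ and $\pi$. Thus $|1-\zeta_j^{D_j}|\ge\min\{|k_j|/(2l),1\}$. The $r$-th smallest of the $|k_j|$ is at least $r/2$. On the unit circle the product is therefore bounded by
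\[
\prod_{r=1}^{l-2}\frac{8l}{r}\le e^{8l}.
\]
By Parseval's identity, the moduli of the first factor of $q$ sum to $2P/h\le8$ over the roots.

The degree of $q$ is less than $P$. All exponents of $zp(z)q(z)$ thus lie in $[1,2P-1]$, and its values at the roots sum to zero. Since $q(1)=1$ and $q$ vanishes at $\zeta_2,\dots,\zeta_{l-1}$, we obtain $|p(\zeta_1)|\le8e^{8l}|p(\zeta_l)|$. The lemma follows from \eqref{eq:fold}, \eqref{eq:bern} and $8\sqrt2/(1-\pi/4)<e^4\le e^{2l}$. \qed

\subsection{Proof of Lemma \ref{lem:vote}}\label{app:vote}

For (a), note that $m$, $\mathbf\Pi_m$ and $w$ depend only on $\tilde{\bf T}$. By Markov's inequality and a Gaussian integral, the second condition in \eqref{eq:vote} has probability at most
\[
e^{m/2}\,\E\exp\Big(-\frac{\|\mathbf\Pi_m({\bf y}-\tilde{\bf T}{\bf g})\|^2}{2\theta_m}\Big)\le e^{-w}.
\]
This proves (a). We prove (b) in four steps, taking $G_0$ sufficiently large.

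\paragraph{Step 1: the noise.} Write ${\bf T}={\bf T}_i({\bf s})$. In a clean repetition,
\[
\tilde{\bf T}={\bf T}+{\bf N},\qquad{\bf N}={\bf T}_i({\bf e}),\qquad{\bf y}-\tilde{\bf T}{\bf g}={\bf z}-{\bf N}{\bf g},
\]
where $\E e_k^2\le\nu^2/F$, $\E z_u^2\le\nu^2$, and ${\bf g}$ is independent of $({\bf e},{\bf z})$. We claim that with probability at least $1-25/B$, the second condition in \eqref{eq:vote} holds and
\begin{equation}\label{eq:noise}
\sigma_m({\bf N})^2\le\theta_m\quad\text{for all }m .
\end{equation}

In arbitrary noise, $\E\|{\bf N}\|_{\rm F}^2\le2.5F\nu^2$ and $\E\|{\bf z}-{\bf N}{\bf g}\|^2\le5F\nu^2$, while $m\theta_m=\theta_1=BF\nu^2$. Markov's inequality proves the claim. On the same event, $\|{\bf N}\|_{\rm F}^2\le\theta_1$.

In white noise, ${\bf N}$ is a submatrix of the $7P\times7P$ circulant generated by ${\bf e}$. Each eigenvalue of that circulant has fourth absolute moment at most $3(3.5\nu^2)^2$. Hence
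\[
Z\triangleq\Big(\frac{1}{F\nu^4}\sum_l\sigma_l({\bf N})^4\Big)^{1/2}\quad\text{satisfies}\quad\E Z\le12 .
\]
By the Cauchy--Schwarz inequality, $\sum_{l\le m}\sigma_l({\bf N})^2\le Z\nu^2\sqrt{mF}$ for all $m$. So \eqref{eq:noise} fails with probability at most $12/B$. The readings are disjoint, so ${\bf z}$ is independent of ${\bf e}$. For the selected $m$,
\[
\E\big[\|\mathbf\Pi_m({\bf z}-{\bf N}{\bf g})\|^2\,\big|\,{\bf e}\big]=m\nu^2+\|\mathbf\Pi_m{\bf N}\|_{\rm F}^2\le(1+Z)\,m\theta_m/B .
\]
The second condition in \eqref{eq:vote} therefore fails with probability at most $13/B$. This proves the claim. It remains to show that $w\ge b$ on this event.

\paragraph{Step 2: from singular values to $w$.} For the class $\cB$, put ${\bf T}^\circ={\bf T}$. For $\cS$ and $\cF$, group $i$ meets exactly one covering interval, say $[a,a+P)$. Let ${\bf T}^\circ$ consist of the rows $[a,a+3P-1)\subset I_i$ of ${\bf T}$. By separation, this is the convolution matrix of the cluster, as in Lemma \ref{lem:leak}. In every case $\|{\bf T}^\circ\|_{\rm F}^2\ge F\|{\bf s}_{[i]}\|^2$.

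Define $\mu_l=\sigma_l({\bf T}^\circ)^2/\theta_l$. For $m=\lceil l/2\rceil$ we have $\theta_m\le2\theta_l$. Weyl's inequality and \eqref{eq:noise} give
\[
\sigma_m(\tilde{\bf T})\ge\sigma_{2m-1}({\bf T})-\sigma_m({\bf N})\ge\big(\sqrt{\mu_l/2}-1\big)\sqrt{\theta_m}.
\]
Also $w_m\ge\frac m2\log\big(\sigma_m(\tilde{\bf T})^2/(e\theta_m)\big)$, and $(\sqrt{\mu/2}-1)^2\ge e\sqrt\mu$ for $\mu\ge100$. Therefore
\begin{equation}\label{eq:star}
w\ge\frac l8\log\mu_l\qquad\text{whenever }\mu_l\ge100 .
\end{equation}

\paragraph{Step 3: a dichotomy.} Put $\Gamma=GF$ in white noise and $\Gamma=G$ in arbitrary noise, so that $\log\Gamma\ge\lambda$. We show that
\begin{equation}\label{eq:dich}
w\ge c\log^2\Gamma\qquad\text{or}\qquad\mu_1\ge\Gamma^{1/6}.
\end{equation}

Consider white noise. If $G\ge F$, then $\mu_1\ge G/\sqrt F\ge\Gamma^{1/4}$. Suppose that $G<F$. Since $\sum_{l\le F}(F/l)^{3/4}\le4F$, some $l$ satisfies
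\[
\sigma_l({\bf T}^\circ)^2\ge\tfrac14\|{\bf s}_{[i]}\|^2(F/l)^{3/4}.
\]
In particular $\mu_l\ge G/4$. If $l\ge F^{1/9}$, then \eqref{eq:star} gives $w\ge cF^{1/9}\ge c\log^2\Gamma$. If $l<F^{1/9}$, then $\sigma_1({\bf T}^\circ)^2\ge\frac14\|{\bf s}_{[i]}\|^2F^{2/3}$, so $\mu_1\ge GF^{1/6}/4\ge\Gamma^{1/6}$.

Consider arbitrary noise, and suppose that $\mu_1<G^{1/6}$. Restrict $\tilde{\bf T}$ to the rows of ${\bf T}^\circ$, and let $\tau_l$ be its squared singular values divided by $\theta_1$. Since $\|{\bf N}\|_{\rm F}^2\le\theta_1$,
\[
\sum_l\tau_l\ge(\sqrt G-1)^2\ge G/4,\qquad\max_l\tau_l\le4G^{1/6}.
\]
The inequality $\log(1+\tau)\ge\tau/(1+\tau)$ now gives $2w_1\ge G^{5/6}/20-1$. This proves \eqref{eq:dich}.

\paragraph{Step 4: the three classes.} The first alternative in \eqref{eq:dich} is sufficient for both $\cB$ and $\cS$. Under the second, \eqref{eq:star} with $l=1$ gives $w\ge\frac1{48}\log\Gamma$, which settles $\cB$. For $\cS$, take
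\[
l=\max\Big\{1,\Big\lfloor\min\Big\{\frac P2,\frac{\log\Gamma}{240}\Big\}\Big\rfloor\Big\}.
\]
If $l>1$, then Lemma \ref{lem:leak} and $\theta_l\le\theta_1$ give $\mu_l\ge e^{-20l}\mu_1$. In either case $\mu_l\ge\Gamma^{1/12}$. By \eqref{eq:star}, $w\ge c\min\{P,\log\Gamma\}\log\Gamma$.

For $\cF$, let ${\bf p}$ be the cluster. The $F$ eigenvalues of $({\bf T}^\circ)\tp{\bf T}^\circ$ have mean $\|{\bf p}\|^2$. Their mean square is at most the sum of the squared autocorrelations of ${\bf p}$, which equals $\frac1{2\pi}\int|\hat p|^4\le4\|{\bf p}\|^4$. By the Paley--Zygmund inequality, at least $l=\lceil F/16\rceil$ of them are at least $\|{\bf p}\|^2/2$. Thus $\mu_l\ge G/32$, and \eqref{eq:star} gives $w\ge cP\log G$.

In all cases $w\ge c_0\Lambda$ for an absolute constant $c_0$, and $w\ge c\log G_0\ge8$. Hence $w\ge b$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

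The squared error is the energy of ${\bf s}$ on the rejected groups plus the energy of $\bar{\bf s}-{\bf s}$ on the accepted groups. We use one fact repeatedly. Select one pulse $\pi_j$ from each segment. Their starting times have disjoint ranges, so
\begin{equation}\label{eq:spread}
\sum_j\Prob\{t_{\pi_j}=t\}\le1/W\quad\text{for every }t .
\end{equation}

\paragraph{Rejected groups.} At most $2C$ groups are nonzero. Those with energy below $\eta/(8C)$ contribute at most $\eta/4$. Every other nonzero group has $G\ge\gamma A\eta/(48B)$, so Lemma \ref{lem:vote}(b) applies once $A\ge48BG_0/\eta$.

Given $t_\pi$, at most $10K$ values of $t_{\pi'}$ let $\pi'$ reach the reading of $\pi$. By \eqref{eq:spread}, a reading is reached by another pulse with probability at most $3R\cdot10K/W=30/A$. The two sets $t_\pi+E_i$ of a repetition overlap with probability at most $14P/W\le14/A$. A repetition is thus clean with probability at least $1-74/A$. By Markov's inequality, the group is rejected with probability at most $2(74/A+25/B)$. Since $\|{\bf s}\|\le1$, the expected rejected energy is at most
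\begin{equation}\label{eq:rej}
\eta/4+148/A+50/B .
\end{equation}

\paragraph{Accuracy of the probes.} Let $\mathcal T$ denote the starting times of all pilots and bursts. We show that
\begin{equation}\label{eq:acc}
\E\big[(\bar s_k-s_k)^2\,\big|\,\mathcal T\big]\le23/W .
\end{equation}
Let $z_t$ now denote the noise plus the response to the pilots and bursts. Then
\[
\bar s_k-s_k=\frac1R\sum_\pi\sum_{\pi'\ne\pi}\epsilon_\pi\epsilon_{\pi'}s_{k+t_\pi-t_{\pi'}}+\frac1{R\alpha}\sum_\pi\epsilon_\pi z_{k+t_\pi},
\]
where $\pi$ runs over the probes of the segment of $k$, and $\pi'$ over all probes. The probe signs make the two terms uncorrelated. By \eqref{eq:spread}, the first has second moment at most $2\|{\bf s}\|^2/W$.

A given tap is carried into $[0,n)$ by pulses of at most five segments. The pulse amplitudes are independent and centered, so
\[
\E\Big[\sum_{t=0}^{n-1}z_t^2\,\Big|\,\mathcal T\Big]\le10R\alpha^2\|{\bf s}\|^2+n\sigma_v^2\le7W .
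\]
Averaging over the probe times bounds the second moment of the second term by $7W/(R\alpha^2W)=21/W$. This proves \eqref{eq:acc}.

\paragraph{Exceptional groups.} The votes for an empty group need not be independent, because the bursts of its segment may reach one another's readings. Call a repetition \emph{entangled} for group $i$ if a burst of its segment reaches its pilot reading, or another burst of its segment reaches its burst reading. Call a group \emph{exceptional} if $E_i$ meets $U$, or if more than $R/4$ repetitions are entangled for it. This depends only on $\mathcal T$.

At most $8C$ groups have $E_i\cap U\ne\emptyset$. To count the others, fix a covering interval $[a,a+P)$ and two pulses $\pi,\pi'$ of the same segment. If $\pi'$ reaches the reading of $\pi$ through this interval, then
\[
-4P<iP+t_\pi-t_{\pi'}-a<6P .
\]
This allows at most ten groups. It also forces $|iP-a|<2W$, which allows at most five segments. Each segment has at most $2R^2$ relevant pairs $(\pi,\pi')$. There are therefore at most $100CR^2$ entangled pairs of a group and a repetition, and at most $408CR$ exceptional groups. Even if all of them are accepted, \eqref{eq:acc} bounds their contribution by
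\begin{equation}\label{eq:exc}
408CR\cdot P\cdot23/W\le10^4/A .
\end{equation}

\paragraph{The remaining groups.} Fix a group, and condition on everything except the burst coefficients of its segment. Suppose that the group is not exceptional. Then ${\bf T}_i({\bf s})={\bf 0}$, so $\tilde{\bf T}$ and ${\bf y}$ are fixed for each repetition that is not entangled. These repetitions vote independently, each with probability at most $e^{-b}$, by Lemma \ref{lem:vote}(a). Acceptance requires at least $R/4$ votes from them. Since $b\ge8$, its conditional probability is at most
\[
2^Re^{-bR/4}\le e^{-bR/8}\le(K/L)^2 .
\]
Under the same conditioning, $\bar s_k-s_k$ is an affine function of a Gaussian vector. Its fourth moment is thus at most three times the square of its second moment. The Cauchy--Schwarz inequality and \eqref{eq:acc} bound the contribution of all such groups by
\begin{equation}\label{eq:far}
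L\cdot\sqrt3\cdot\frac KL\cdot\frac{23}W\le\frac{40}A .
\end{equation}

Take $B=200/\eta$ and $A=\lceil c\eta^{-2}\rceil$ with $c$ large. The sum of \eqref{eq:rej}, \eqref{eq:exc} and \eqref{eq:far} is then at most $\eta$, and $n=3ARK$ satisfies the stated bound. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: the term $K$.} Fix $C$ separated intervals, which is possible because $L\ge3K$. Let ${\bf s}$ be uniform on the unit sphere of their $K$ taps, and let the noise be white. Given the input, the measurements vanish on a subspace of dimension at least $K-n$. Changing the sign of the component of ${\bf s}$ in that subspace preserves both the prior and the data. The average MSD is therefore at least $1-n/K$, and $n\ge3K/4$.

This proves the theorem if $L<64K$. The theorem is also immediate if $n>L$, because $K+K\log(L/K)\le L$. Assume from now on that $L\ge64K$ and $n\le L$.

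\paragraph{Step 2: a taper and a noise spectrum.} Let $M=n+P\le7n/3$, and let $\xi_k\in(-\pi,\pi]$ be the $M$ multiples of $2\pi/M$. We construct a real unit vector $\boldsymbol\phi$ of length at most $P$, and positive weights $q_k$ that are even in frequency and have mean one, such that
\begin{equation}\label{eq:cap}
\sum_k\log\Big(1+\frac{8\gamma|\hat\phi(\xi_k)|^2}{q_k}\Big)\le\frac{cn}P\,\lambda\min\{\lambda,P\}.
\end{equation}
In white noise we always take $q_k=1$.

Put $\kappa=\lceil\lambda\rceil+1$. If $\kappa>P$, let $\boldsymbol\phi$ be a single tap and let $q_k=1$. The sum is $M\log(1+8\gamma)\le cn\lambda$, and $\min\{\lambda,P\}\ge P/3$. So \eqref{eq:cap} holds.

Otherwise put $D=\lfloor P/\kappa\rfloor$. Let $\boldsymbol\phi$ be the normalized $\kappa$-fold convolution of a block of $D$ ones. Since $\hat\phi(0)^2\le P$,
\[
|\hat\phi(\xi)|^2\le P\min\Big\{1,\frac{\pi}{D|\xi|}\Big\}^{2\kappa},\qquad|\xi|\le\pi .
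\]
Let $u_k=\max\{1,D|\xi_k|/(e\pi)\}$. Comparison with an integral gives
\[
Y\triangleq\sum_ku_k^{-2}\le1+2eM/D\le14M\kappa/P .
\]
In white noise we have $\gamma P\le e^\kappa$. In arbitrary noise we have $\gamma\le e^\kappa$, and we take $q_k=M/(Yu_k^2)\ge P/(14\kappa u_k^2)$. As $\kappa\ge2$, both cases give
\[
\frac{\gamma|\hat\phi(\xi_k)|^2}{q_k}\le\begin{cases}14e^{2\kappa},&u_k=1,\\ 14u_k^{-2},&u_k>1.\end{cases}
\]
The sum in \eqref{eq:cap} is at most $c\kappa Y\le cn\lambda^2/P$. Here $\lambda\le P$, so \eqref{eq:cap} holds again.

\paragraph{Step 3: the prior.} Draw a frequency $\omega$ uniformly from $[0,2\pi)$, and put $\phi^\omega_t=\phi_te^{{\rm i}\omega t}$. Let ${\bf p}$ be whichever of ${\rm Re}\,\boldsymbol\phi^\omega$ and ${\rm Im}\,\boldsymbol\phi^\omega$ has the larger norm, rescaled to unit norm. The rescaling factor is at most $\sqrt2$.

Take $C$ consecutive cells of $\lfloor L/C\rfloor$ taps. In cell $j$, place $\pm{\bf p}/\sqrt C$ with a uniform sign. Its starting position $a_j$ is uniform among the first $\ell=\lfloor L/C\rfloor-3P\ge L/(2C)$ taps of the cell. The signs and positions are independent, and ${\bf s}\in\cS$.

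Let ${\bf Q}$ be the leading $n\times n$ block of the circulant with eigenvalues $q_k$. It is real and positive definite, with unit diagonal. Let $\mathbf\Delta={\rm diag}(e^{{\rm i}\omega t})$. Given $\omega$, let the noise be centered Gaussian with covariance
\[
{\bf V}=\sigma_v^2\,{\rm Re}(\mathbf\Delta{\bf Q}\mathbf\Delta^*)\succeq\tfrac12\sigma_v^2\,\mathbf\Delta{\bf Q}\mathbf\Delta^* .
\]
This noise is stationary with variance $\sigma_v^2$, and it is white when all $q_k=1$. We reveal $\omega$ to the estimator. Let $\Omega$ consist of $\omega$ and the random numbers of the input and the estimator.

\paragraph{Step 4: the information needed.} Call a cell successful if its squared error is below $1/(2C)$. An average MSD of at most $1/4$ makes at least $C/2$ cells successful in expectation. Two signed clusters whose positions differ by at least $P$ are at squared distance $2/C$. Hence, given the estimate and $\Omega$, at most $P$ positions in a cell are compatible with success. Fano's inequality for lists and the independence of the $a_j$ give
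\begin{equation}\label{eq:fano}
I({\bf s};{\bf d}\mid\Omega)\ge\sum_jI(a_j;{\bf d}\mid\Omega)\ge C\Big(\frac12\log\frac\ell P-\log2\Big)\ge\frac C4\log\frac LK .
\end{equation}

\paragraph{Step 5: the information available.} Extend ${\bf x}$ by zeros. Put ${\bf f}={\bf x}*\boldsymbol\phi^\omega$, ${\bf f}_a=(f_{t-a})_{0\le t<n}$, and
\[
{\bf H}=\frac1{C\ell}\sum_{a\in\mathbb Z}{\bf f}_a{\bf f}_a^* .
\]
The signs of the clusters are independent. Given $\Omega$, the noiseless output therefore has covariance at most $2\,{\rm Re}\,{\bf H}={\bf H}+\overline{\bf H}$.

A Gaussian vector maximizes entropy for a given covariance. The map ${\bf H}\mapsto\log\det({\bf I}+{\bf V}^{-1}{\bf H})$ is monotone and subadditive on positive semidefinite matrices. Since ${\bf V}$ is real, the map takes the same value at ${\bf H}$ and $\overline{\bf H}$. Consequently
\begin{equation}\label{eq:mi}
I({\bf s};{\bf d}\mid\Omega)\le\E\log\det({\bf I}+{\bf V}^{-1}{\bf H})\le\E\log\det\big({\bf I}+2\gamma{\bf Q}^{-1}\mathbf\Delta^*{\bf H}\mathbf\Delta\big).
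\end{equation}

By Parseval's identity,
\[
(\mathbf\Delta^*{\bf H}\mathbf\Delta)_{tt'}=\frac1{2\pi C\ell}\int_{-\pi}^{\pi}|\hat x(\xi+\omega)|^2\,|\hat\phi(\xi)|^2\,e^{{\rm i}\xi(t-t')}\,d\xi .
\]
Averaging over $\omega$ replaces $|\hat x(\xi+\omega)|^2$ by $\|{\bf x}\|^2$. This step removes any advantage of input design. Let $\mathbf\Phi$ be the $n\times n$ autocorrelation matrix of $\boldsymbol\phi$. Since $\E\|{\bf x}\|^2\le2L$ and $C\ell\ge L/2$, we obtain $\E[\mathbf\Delta^*{\bf H}\mathbf\Delta]\preceq4\mathbf\Phi$. By concavity, \eqref{eq:mi} is at most $\log\det({\bf I}+8\gamma{\bf Q}^{-1}\mathbf\Phi)$.

Because $M=n+P$, the matrix $\mathbf\Phi$ is the leading block of the circulant with eigenvalues $|\hat\phi(\xi_k)|^2$. By the min--max principle, the $l$-th largest eigenvalue of ${\bf Q}^{-1}\mathbf\Phi$ is at most the $l$-th largest of the ratios $|\hat\phi(\xi_k)|^2/q_k$. The mutual information is therefore at most the sum in \eqref{eq:cap}. Comparing with \eqref{eq:fano} gives
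\[
n\ge\frac{cK\log(L/K)}{\lambda\min\{\lambda,P\}} .
\]
Together with Step 1, this proves the theorem. \qed

\end{document}
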